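# ON THE SET OF STRICTLY COMPLEMENTARY RIGHT HAND SIDES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sturm and Zhang proved that, under the Slater and strict complementarity conditions, the Jacobian of the central path with respect to the right hand side converges as optimality is approached. They also gave an example in which the right hand sides satisfying strict complementarity form a set that is neither open nor closed. We determine how irregular the domains of this hypothesis and of its conclusion can be along an affine family of right hand sides. Given any two nested semialgebraic subsets of $\mathbb R^k$, we construct a semidefinite program with only $k+2$ equality constraints, and a $k$-parameter affine family of right hand sides, such that strict complementarity fails exactly on the larger set and the Jacobian diverges exactly on the smaller one. Both Slater conditions hold for every right hand side. The order of the matrices depends on the two sets, but the number of constraints does not, and $k+2$ is optimal. For the whole space of right hand sides we find a topological obstruction. If the Slater conditions hold everywhere, then the unit right hand sides without strict complementarity form a set of even Euler characteristic.

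**Key words:** semidefinite programming, strict complementarity, analytic central path, semialgebraic set.

**AMS subject classification:** 90C22, 90C31, 14P10.

## 1 Introduction

Every solvable linear program has a strictly complementary pair of optimal solutions. In semidefinite programming (SDP) this property has to be assumed, and much of the local theory of interior point methods depends on it. In particular, Sturm and Zhang [16] used it to show that the derivative of the central path with respect to the right hand side $b$ has a finite limit as the barrier parameter tends to zero. To apply their theorem while $b$ varies, one needs to know for which $b$ the assumption holds. Example 1 of [16] shows that this set need not be open or closed. We ask how far that example can be pushed.

Much is known about single instances. Wei and Wolkowicz [17] generated programs with a given complementarity gap, and Pataki [14] recently found a normal form for all programs that lack strict complementarity. Such programs are exceptional, by the genericity theorems of Alizadeh, Haeberly and Overton [1] and Drusvyatskiy and Lewis [7].

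For families of programs, de Carli Silva and Tunçel [4, 5] expressed strict complementarity through normal cones, and proved that in the MaxCut relaxation it fails almost everywhere on the boundary of the normal cone at a vertex. The related convex geometry of non-exposed faces is studied by Weis [18]. One-parameter families are analyzed by Mohammad-Nezhad and Terlaky [12], Hauenstein et al. [8] and Bellon et al. [2]. We know of no earlier result that describes which sets can occur as the set of failure.

By quantifier elimination this set is semialgebraic. We show that along an affine family of right hand sides there is no other restriction. Moreover, the Jacobian can be made to diverge on an arbitrary semialgebraic subset of it, and nowhere else on the family. The implication proved in [16] is therefore the only relation between its hypothesis and its conclusion along such families.

The main difficulty is to achieve this with $k+2$ constraints for $k$ parameters, however many polynomials describe the sets and whatever their degrees. The usual way to encode polynomials in an SDP is to introduce auxiliary variables. Here each auxiliary dual variable would cost a constraint. We must therefore construct a spectrahedron in $\mathbb R^{k+2}$ itself, and spectrahedra are subject to the rigid convexity condition of Helton and Vinnikov [9]. In addition, the sets are prescribed in the space of normal directions. Each change in the boundary of the spectrahedron moves its normals, and may undo what has been arranged before.

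**Organization of the paper.** Section 2 states the main theorem, proves that its number of constraints is optimal, and derives the parity obstruction. Section 3 develops the operations on largest eigenvalue functions that replace auxiliary variables. In Section 4 we use them to build a smooth spectrahedron on which given semialgebraic sets of normals are described by polynomial equations. Section 5 adds one dimension, computes the limiting behavior of the central path, and completes the proof. Section 6 discusses what remains open.

## 2 The exceptional right hand sides

Let $C,A[1],\dots,A[m]$ be real symmetric $n\times n$ matrices, and consider the pair

$$(P_b)\qquad \min\{C\bullet X \mid A[i]\bullet X=b_i,\ i=1,\dots,m,\ X\succeq 0\},$$

$$(D_b)\qquad \max\{b^{\mathrm T}w \mid Z(w):=C-\textstyle\sum_i w_iA[i]\succeq 0\}.$$

We write $\mathcal A X=(A[i]\bullet X)_{i=1}^m$ and $K=\{w\mid Z(w)\succeq0\}$. All programs in this paper satisfy the following assumption.

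**Assumption 1** *The matrices $A[i]$ are linearly independent, and $Z(w)\succ0$ for some $w$.*

The primal Slater condition holds on the open cone $\mathcal B=\{\mathcal AX\mid X\succ0\}$. We have $\mathcal B=\mathbb R^m$ if and only if $K$ is bounded. For $b\in\mathcal B$ and $\mu>0$, the central solution is $X(b,\mu)=\mu Z(w)^{-1}$, where $w$ is the unique stationary point with $Z(w)\succ 0$ of

$$b^{\mathrm T}w+\mu\log\det Z(w). \tag{2.1}$$

Let $J(b,\mu)$ be the Jacobian of $X(b,\mu)$ with respect to all $m$ entries of $b$. The pseudo projection matrix of [16] is $J(b,\mu)\mathcal A$, so it converges if and only if $J$ does. Define

$$\Sigma=\{b\in\mathcal B\mid \text{no optimal pair satisfies } X+Z\succ0\},$$

$$\Delta=\{b\in\mathcal B\mid J(b,\mu)\text{ has no finite limit as }\mu\downarrow0\}.$$

Theorem 4.2 of [16] says that $\Delta\subseteq\Sigma$. Both sets are semialgebraic by the Tarski–Seidenberg theorem. Both are also *cones*, by which we mean sets invariant under positive scaling; for $\Delta$ this follows from $J(\lambda b,\lambda\mu)=J(b,\mu)$. Finally, $0\notin\Sigma$, since for $b=0$ we may take $X=0$ and $Z\succ0$.

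Our main result is that on a hyperplane through the origin these necessary conditions are sufficient.

**Theorem 2.1** *Let $d\ge1$, and let $\Delta_0\subseteq\Sigma_0\subseteq\mathbb R^d\setminus\{0\}$ be semialgebraic cones. There is a semidefinite program with $m=d+1$ constraints, $C=I$ and $\mathcal B=\mathbb R^m$, such that the following holds for all $u\in\mathbb R^d$ and $b=(u,0)$, as $\mu\downarrow0$.*

1. *If $u\notin\Sigma_0$, then strict complementarity holds and $J(b,\mu)$ converges.*
2. *If $u\in\Sigma_0\setminus\Delta_0$, then strict complementarity fails and $J(b,\mu)$ converges.*
3. *If $u\in\Delta_0$, then strict complementarity fails and $\sqrt\mu\,J(b,\mu)$ converges to a nonzero limit.*

The proof occupies Sections 3–5. To see that the extra constraint is needed, we use the normal cone $N(w)$ of $K$ at $w$. By Assumption 1,

$$N(w)=\mathcal A\{X\succeq0\mid XZ(w)=0\}.$$

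Linear maps preserve relative interiors. Hence $Z(w)$ belongs to a strictly complementary optimal pair for $b$ if and only if

$$b\in\operatorname{ri}N(w); \tag{2.2}$$

compare [4]. By [7], for almost every $b$, any maximizer $w$ of $b^{\mathrm T}w$ over a given closed convex set satisfies (2.2). A maximizer over $K$ exists for each $b\in\mathcal B$, so $\Sigma$ has measure zero.

**Theorem 2.2** *Let $k\ge1$, and let $\Delta_1\subseteq\Sigma_1\subseteq\mathbb R^k$ be semialgebraic. There is a program with $k+2$ constraints and $\mathcal B=\mathbb R^{k+2}$ such that, for $b(\theta)=(1,\theta,0)$,*

$$\{\theta\mid b(\theta)\in\Sigma\}=\Sigma_1,\qquad \{\theta\mid b(\theta)\in\Delta\}=\Delta_1 .$$

*If $\Sigma_1$ is bounded and has nonempty interior, then the first identity is impossible for any program with fewer than $k+2$ constraints and any affine map $b:\mathbb R^k\to\mathcal B$.*

**Proof.** For the first claim, apply Theorem 2.1 with $d=k+1$ to the cones generated by $\{1\}\times\Delta_1$ and $\{1\}\times\Sigma_1$.

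For the second, suppose that $b^{-1}(\Sigma)=\Sigma_1$. Since $\Sigma_1$ is nonempty and bounded, $b$ is injective. If $b(\theta_0)=0$ for some $\theta_0$, then $\Sigma_1$ is invariant under all dilations about $\theta_0$, which is impossible. So the image of $b$ is a $k$-dimensional affine subspace that misses the origin. The cone generated by $b(\Sigma_1)$ then has dimension $k+1$, and it lies in $\Sigma$. As $\Sigma$ has measure zero, $m\ge k+2$. **Q.E.D.**

One might expect that the extra constraint can be saved when the prescribed cone has measure zero. The next theorem shows that this is false even for a single ray.

Let $\chi$ be the semialgebraic Euler characteristic, that is, the sum of $(-1)^{\dim}$ over the cells of a cell decomposition. It is additive and invariant under semialgebraic bijections. The fibers of a semialgebraic map take finitely many values of $\chi$, each over a semialgebraic set. If all fibers have the value $e$, then $\chi$ of the domain is $e$ times $\chi$ of the image; see [6, Chapter 4]. A nonempty relatively open convex semialgebraic set has $\chi=\pm1$. We write $\mathbb S^{m-1}$ for the unit sphere in $\mathbb R^m$.

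**Theorem 2.3** *If $\mathcal B=\mathbb R^m$, then $\chi(\Sigma\cap\mathbb S^{m-1})$ is even. In particular, $\Sigma$ cannot consist of an odd number of rays.*

**Proof.** We compute modulo 2, in two ways, the Euler characteristic of

$$\Gamma=\{(w,b)\in K\times\mathbb S^{m-1}\mid b\in\operatorname{ri}N(w)\}.$$

The projection of $\Gamma$ to $b$ has image $\mathbb S^{m-1}\setminus\Sigma$. For $b$ in this image, a dual optimal slack belongs to a strictly complementary pair exactly when its rank is maximal among the dual optimal slacks. The fiber is therefore the relative interior of the dual optimal set, and has $\chi=\pm1$.

The projection of $\Gamma$ to $w$ has image $\partial K$. For $w\in\partial K$ the cone $N(w)$ is nonzero, and it is pointed because $K$ has an interior point. The fiber is thus in semialgebraic bijection with the relative interior of a compact base of $N(w)$, and again has $\chi=\pm1$.

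Since $K$ is a convex body, radial projection maps $\partial K$ bijectively onto the sphere. Hence

$$\chi(\mathbb S^{m-1})-\chi(\Sigma\cap\mathbb S^{m-1})\equiv\chi(\Gamma)\equiv\chi(\partial K)=\chi(\mathbb S^{m-1})\pmod 2 .$$

**Q.E.D.**

For $m=2$ and $\mathcal B=\mathbb R^2$ we obtain a full description: the possible sets $\Sigma$ are the unions of an even number of rays. Indeed, a planar semialgebraic cone of measure zero consists of finitely many rays. Conversely, take unit vectors $u_1,\dots,u_{2s}$ in cyclic order. Remove from the unit disk the caps cut off by the chords $[u_{2i-1},u_{2i}]$. By (2.2), the resulting spectrahedron has exactly the exceptional directions $u_1,\dots,u_{2s}$.

## 3 Largest eigenvalue functions

From now on $d$ is fixed. In a space $\mathbb R^p$ with $p\ge d$, the first $d$ coordinates of a point $x$ are denoted by $y$. A *sheet* on $\mathbb R^p$ is a function

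$$g(x)=\lambda_{\max}(M(x)),$$

where $M$ is a linear map into the real symmetric matrices, and the largest eigenvalue is simple whenever $y\ne0$. A sheet is convex, positively homogeneous and semialgebraic. It is real analytic where $y\ne0$. Linear functions are sheets, and adding a linear function to a sheet gives a sheet.

The first lemma extends the familiar addition of eigenvalues by Kronecker sums, which is used for instance by Nie, Parrilo and Sturmfels [13].

**Lemma 3.1** *Let $g_1,\dots,g_s$ be sheets on $\mathbb R^p$. Let $\Phi$ be a sheet on $\mathbb R^{p+s}$ that is strictly increasing in each of its last $s$ variables. Then $\Phi(x,g_1(x),\dots,g_s(x))$ is a sheet on $\mathbb R^p$. In particular, an average of sheets is a sheet.*

**Proof.** Write $\Phi(x,z)=\lambda_{\max}(L(x)+\sum_i z_iL_i)$ and $g_i=\lambda_{\max}M_i$. Let $\hat M_i(x)$ be the $s$-fold Kronecker product with $M_i(x)$ in position $i$ and identity matrices elsewhere. Put

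$$M(x)=L(x)\otimes I+\sum_i L_i\otimes\hat M_i(x).$$

Fix $x$ and diagonalize each $M_i(x)$. Then $M(x)$ is orthogonally similar to the direct sum of the matrices $L(x)+\sum_i z_iL_i$, where each $z_i$ runs through the eigenvalues of $M_i(x)$ with multiplicity. By monotonicity, the largest eigenvalue occurs for $z=(g_1(x),\dots,g_s(x))$. If $y\neq0$, this tuple occurs once, every other tuple gives a smaller value, and the eigenvalue is simple within its block. **Q.E.D.**

Next we perturb the Euclidean norm so that the change has exactly the sign and the order of vanishing of a given polynomial. The proof uses a Bézoutian, a tool applied to determinantal representations by Kummer [10]. Kummer and Netzer [11] have recently proved that the cone of every strictly hyperbolic polynomial is spectrahedral. We need only perturbations of the ball, but with a simple eigenvalue, and for these there is a short direct argument.

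**Lemma 3.2** *Let $f$ be a polynomial on $\mathbb R^p$. There are $\epsilon_0>0$ and a positive analytic function $\kappa$ on $(-\epsilon_0,\epsilon_0)\times\mathbb S^{p-1}$ such that, for $|\epsilon|<\epsilon_0$, the positively homogeneous function determined by*

$$g_\epsilon(\xi)=1+\epsilon\,\kappa(\epsilon,\xi)f(\xi),\qquad \xi\in\mathbb S^{p-1},$$

*is a sheet.*

**Proof.** Take $r\ge\max(1,\deg f)$ and let $v(x)=(1,x)^{\otimes r}$. These vectors span the space $\mathcal H$ of symmetric tensors. The map $c\mapsto c^{\mathrm T}v(x)$ identifies $\mathcal H$ with the polynomials of degree at most $r$. Note that $v(0)^{\mathrm T}v(x)=1$.

Let the matrix $\begin{bmatrix}0&x^{\mathrm T}\\x&0\end{bmatrix}$ act on one tensor factor at a time. Let $M(x)$ be the average of these $r$ operators, restricted to $\mathcal H$. For a unit vector $\xi$, the largest eigenvalue of $M(\xi)$ equals $1$. It is simple, with eigenvector $v(\xi)$.

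For $a\in\mathbb R^p$ define an operator $B(a)$ on $\mathcal H$ by

$$v(x')^{\mathrm T}B(a)v(x)=\frac{f(x)+f(x')}2+\Big(a-\frac{x+x'}2\Big)^{\mathrm T}\int_0^1\nabla f\big((1-s)x+sx'\big)\,ds .$$

The right hand side is a polynomial that is symmetric in $x,x'$ and has degree at most $r$ in each. So $B(a)$ is well defined, symmetric and affine in $a$. For $a=x$ the right hand side equals $f(x)$, whence

$$B(x)v(x)=f(x)v(0). \tag{3.1}$$

Put $P_\epsilon=I-\epsilon B(0)$ and $M_\epsilon(x)=M(x)+\epsilon(B(x)-B(0))$. For small $\epsilon$ we have $P_\epsilon\succ0$, and we define

$$g_\epsilon(x)=\lambda_{\max}\big(P_\epsilon^{-1/2}M_\epsilon(x)P_\epsilon^{-1/2}\big).$$

By compactness of the sphere, this eigenvalue is simple for all $x\ne0$ when $\epsilon$ is small. There is then an analytic vector $h=h(\epsilon,\xi)$ with

$$M_\epsilon(\xi)h=g_\epsilon(\xi)P_\epsilon h,\qquad v(0)^{\mathrm T}h=1,\qquad h(0,\xi)=v(\xi).$$

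By (3.1) we have $(M_\epsilon(\xi)-P_\epsilon)v(\xi)=\epsilon f(\xi)v(0)$. Multiplying by $h^{\mathrm T}$ gives

$$(g_\epsilon(\xi)-1)\,h^{\mathrm T}P_\epsilon v(\xi)=\epsilon f(\xi).$$

We may take $\kappa=1/(h^{\mathrm T}P_\epsilon v(\xi))$, which equals $2^{-r}$ at $\epsilon=0$. **Q.E.D.**

We shall need to apply this lemma repeatedly. For this purpose define, for $\alpha>0$, $w\in\mathbb R^q$ with $q\in\{d,d+1\}$, and $z\in\mathbb R$,

$$\Phi_\alpha(w,z)=z\cosh\alpha+\|(w,z)\|\sinh\alpha .$$

This is a sheet, and it is strictly increasing in $z$. If $z=\|w\|\sinh\theta$, then $\Phi_\alpha(w,z)=\|w\|\sinh(\theta+\alpha)$. Consequently,

$$\Phi_\alpha(w,\Phi_\beta(w,z))=\Phi_{\alpha+\beta}(w,z). \tag{3.2}$$

We can thus split $\Phi_\alpha$ into two halves, perturb the inner half, and keep the outer half for later use.

**Lemma 3.3** *Let $\alpha,\beta>0$, and let $f$ be a polynomial on $\mathbb R^q$. For all small $\epsilon>0$ there is a sheet $\Theta$ on $\mathbb R^{q+1}$, strictly increasing in $z$, such that on the open cone $\{\Phi_\alpha>0\}$*

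$$\Theta(w,z)=\Phi_\beta(w,z)+\epsilon\,k_\epsilon(w,z)\,f\Big(\frac{w}{\Phi_\alpha(w,z)}\Big). \tag{3.3}$$

*On this cone $k_\epsilon$ is positive and analytic, and it is bounded on compact subsets uniformly in $\epsilon$.*

**Proof.** Let $r\ge\max(1,\deg f)$ and $\ell(z)=z\cosh\alpha+\sinh\alpha$. Apply Lemma 3.2 to the polynomial $\ell(z)^rf(w/\ell(z))$ on $\mathbb R^{q+1}$, and put

$$\Theta(w,z)=z\cosh\beta+g_\epsilon(w,z)\sinh\beta .$$

On the unit sphere $\ell$ agrees with $\Phi_\alpha$. With $x=(w,z)$ and $\xi=x/\|x\|$, relation (3.3) therefore holds for

$$k_\epsilon(x)=\|x\|\,\kappa(\epsilon,\xi)\,\Phi_\alpha(\xi)^r\sinh\beta .$$

The Lipschitz constant of $g_\epsilon$ is $1+O(\epsilon)$, which is less than $\coth\beta$ for small $\epsilon$. This gives strict monotonicity. **Q.E.D.**

## 4 Prescribing sets of normals

Let $(g_\tau)$ be a finite family of sheets on $\mathbb R^d$, and put $z(y)=\max_\tau g_\tau(y)$. An index $\tau$ is *active* at $y$ if $g_\tau(y)=z(y)$. This depends only on the ray through $y$. The family is called *tangent* if $z\ge0$ and, at each $y\ne0$, all active sheets have the same gradient and the same Hessian.

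An *admissible body* is a set

$$\Omega=\{y\in\mathbb R^d\mid\gamma(y)\le1\},\qquad\gamma(y)=\Phi_\alpha(y,z(y)),$$

given by a tangent family and a number $\alpha>0$. The family consisting of the zero function gives a ball.

Since $\gamma(y)\ge\|y\|\sinh\alpha$, the set $\Omega$ is a convex body with the origin in its interior. By Lemma 3.1, the functions $\gamma_\tau(y)=\Phi_\alpha(y,g_\tau(y))$ are sheets. They form a tangent family with maximum $\gamma$ and with the same active indices as $(g_\tau)$. In particular, $\gamma$ is differentiable away from the origin.

The body $\Omega$ is also strictly convex. Indeed, for distinct $y,y'\in\partial\Omega$ the points $x=(y,z(y))$ and $x'=(y',z(y'))$ lie on different rays, so that $\gamma(y+y')\le\Phi_\alpha(x+x')<2$.

It follows that $u^{\mathrm T}y$ has a unique maximizer $R(u)$ over $\Omega$ for every unit vector $u$. The map

$$R:\mathbb S^{d-1}\to\partial\Omega$$

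is a semialgebraic homeomorphism, with inverse $\nabla\gamma/\|\nabla\gamma\|$. We say that a polynomial $p$ *marks* a set $S\subseteq\mathbb S^{d-1}$ on $\Omega$ if

$$R(S)=\{y\in\partial\Omega\mid p(y)=0\}.$$

Marked sets are closed. Taking products and sums of squares shows that finite unions and intersections of marked sets are marked.

**Lemma 4.1** *The following sets are marked on an admissible body:*

1. *for each $\tau$, the set of $u$ such that $\tau$ is active at $R(u)$;*
2. *the zero set in $\mathbb S^{d-1}$ of any homogeneous polynomial $P$.*

**Proof.** Write $\gamma_\tau=\lambda_{\max}M_\tau$ and $q_\tau(y)=\det(I-M_\tau(y))$. On $\partial\Omega$ no eigenvalue of $M_\tau$ exceeds $1$. So $q_\tau$ vanishes there exactly where $\tau$ is active, which proves the first claim.

At such a point the eigenvalue $1$ is simple. Hence $\nabla q_\tau$ is a nonzero multiple of $\nabla\gamma_\tau=\nabla\gamma$. The second set is therefore marked by $\prod_\tau\big(q_\tau^2+P(\nabla q_\tau)^2\big)$. **Q.E.D.**

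The next lemma is the main step. It marks a part of an algebraic set, by a perturbation so flat along the previously marked set that the earlier marks survive.

**Lemma 4.2** *Let $\Omega$ be admissible, and let $V$ be the zero set in $\mathbb S^{d-1}$ of a homogeneous polynomial. Suppose that $V$ is the disjoint union of semialgebraic sets $W,S,S'$, where $W$ is marked on $\Omega$, and $S\cup W$ and $S'\cup W$ are closed. Then there is an admissible body $\Omega'$ on which $S\cup W$ is marked. Moreover, every subset of $W$ that is marked on $\Omega$ is also marked on $\Omega'$.*

**Proof.** If $S$ or $S'$ is empty, we can take $\Omega'=\Omega$, using Lemma 4.1. Assume that both are nonempty, and let $p$ mark $W$.

*Step 1: separating $S$ from $S'$.* Let

$$T=\{y\in\partial\Omega\mid\operatorname{dist}(y,R(S\cup W))\le\operatorname{dist}(y,R(S'\cup W))\},$$

and define $T'$ by the reverse inequality. These are nonempty compact semialgebraic sets that cover $\partial\Omega$. They satisfy

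$$R(W)\subseteq T,\qquad R(S)\cap T'=\emptyset,\qquad R(S')\cap T=\emptyset .$$

By the finiteness theorem for closed semialgebraic sets [3, Section 2.7], there are polynomials $h_1,\dots,h_s$ such that $T$ is a finite union of intersections of the sets $\{y\in\partial\Omega\mid h_i(y)\ge0\}$.

Consider the nonnegative continuous semialgebraic functions

$$\delta(u)=u^{\mathrm T}R(u)-\max_{y\in T'}u^{\mathrm T}y,\qquad \delta'(u)=u^{\mathrm T}R(u)-\max_{y\in T}u^{\mathrm T}y .$$

Since $R(u)$ is the unique maximizer, $\delta>0$ on $S$ and $\delta'>0$ on $S'$.

The Łojasiewicz inequality [3, Section 2.6] states the following. If $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^N\le c|F|$ for some $N\geq 1$ and $c>0$. Apply this to $G=p\circ R$ on $S\cup W$ and on $S'\cup W$. Since $p\circ R$ is bounded, the exponents may be increased. We obtain an integer $N\ge1$ and a constant $c$ with

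$$p(R(u))^{6N}\le c\,\delta(u)\ \text{ on }S,\qquad p(R(u))^{6N}\le c\,\delta'(u)\ \text{ on }S'. \tag{4.1}$$

*Step 2: the new body.* Put $\beta=\alpha/2$ and $f_i=(p^{2N}h_i)^3$. Let $\Theta_i^1$ be the sheet that Lemma 3.3 assigns to $f_i$, with one small $\epsilon$ for all $i$. Let $\Theta_i^0=\Phi_\beta$. For $\omega\in\{0,1\}^s$ define

$$g_{\tau,\omega}(y)=\frac1s\sum_{i=1}^s\Theta_i^{\omega_i}(y,g_\tau(y)).$$

These are sheets by Lemma 3.1. By monotonicity, their maximum is

$$z'(y)=\frac1s\sum_{i=1}^s\max\{\Theta_i^0,\Theta_i^1\}(y,z(y))\ \ge\ \Phi_\beta(y,z(y))\ \ge\ 0 .$$

Let $y\in\partial\Omega$, so that $\Phi_\alpha(y,z(y))=1$. By (3.3) and strict monotonicity, $(\tau,\omega)$ is active at $y$ if and only if $\tau$ is active at $y$ and, for every $i$,

$$f_i(y)\ge0\ \text{ if }\omega_i=1,\qquad f_i(y)\le0\ \text{ if }\omega_i=0. \tag{4.2}$$

If two active indices differ in $\omega_i$, then $f_i(y)=0$. Since $f_i$ is a cube, (3.3) shows that $\Theta_i^0$ and $\Theta_i^1$ then have the same value, gradient and Hessian at $(y,z(y))$. The chain rule and homogeneity imply that the new family is tangent.

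Let $\Omega'$ be the admissible body defined by $\gamma'(y)=\Phi_\beta(y,z'(y))$, and let $R'$ be its maximizer map. By (3.2) we have $\gamma(y)=\Phi_\beta(y,\Phi_\beta(y,z(y)))$. As $\Phi_\beta$ is increasing and Lipschitz in its last argument, (3.3) yields

$$1\le\gamma'(y)\le1+c_1\epsilon\,p(y)^{6N}\qquad\text{for }y\in\partial\Omega .$$

Thus $\Omega'\subseteq\Omega$. The bijection $\rho(y)=y/\gamma'(y)$ from $\partial\Omega$ to $\partial\Omega'$ satisfies

$$\|\rho(y)-y\|\le c_2\epsilon\,p(y)^{6N}. \tag{4.3}$$

The constants $c_1$ and $c_2$ do not depend on $\epsilon$.

*Step 3: the old marks survive.* By (4.3), for small $\epsilon$ we have $|p(\rho(y))-p(y)|\le|p(y)|/2$ on $\partial\Omega$. The zero set of $p$ on $\partial\Omega'$ is therefore $\rho(R(W))=R(W)$. Since $R(W)\subseteq\Omega'\subseteq\Omega$, we also have $R'=R$ on $W$. Hence, if $p_1$ marks a subset of $W$ on $\Omega$, then $p^2+p_1^2$ marks it on $\Omega'$.

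*Step 4: a new marked set.* We claim that $U=(R')^{-1}(\rho(T))$ is marked on $\Omega'$. Let

$$T_i=\{y\in\partial\Omega\mid f_i(y)\ge0\}=\{y\in\partial\Omega\mid h_i(y)\ge0\}\cup R(W).$$

By (4.2), $T_i$ consists of the points of $\partial\Omega$ at which some $(\tau,\omega)$ with $\omega_i=1$ is active. The map $\rho$ preserves rays, so $(R')^{-1}(\rho(T_i))$ is marked by Lemma 4.1. Since $R(W)\subseteq T$, the set $T$ is a finite union of intersections of the $T_i$. The claim follows.

*Step 5: the new set contains $S$ and misses $S'$.* Let $u\in S\cup S'$, and write $R'(u)=\rho(y)$. Using $\gamma'(y)\ge1$, the positivity of $u^{\mathrm T}R'(u)$, and (4.3), we get

$$u^{\mathrm T}y\ \ge\ u^{\mathrm T}R'(u)\ \ge\ u^{\mathrm T}\rho(R(u))\ \ge\ u^{\mathrm T}R(u)-c_2\epsilon\,p(R(u))^{6N}.$$

Take $\epsilon$ so small that $c\,c_2\,\epsilon<1$. If $u\in S$, then (4.1) gives $u^{\mathrm T}y>u^{\mathrm T}R(u)-\delta(u)$. Hence $y\notin T'$, and so $y\in T$. If $u\in S'$, the same argument gives $y\notin T$.

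We conclude that $S\cup W=(U\cap V)\cup W$. The sets $U$, $V$ and $W$ are all marked on $\Omega'$, and so is $S\cup W$. **Q.E.D.**

**Proposition 4.1** *Let $E_1,\dots,E_r$ be a semialgebraic partition of $\mathbb S^{d-1}$. There are an admissible body and a chain of sets marked on it,*

$$\emptyset=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_L=\mathbb S^{d-1},$$

*such that each $W_l\setminus W_{l-1}$ is contained in one of the $E_i$.*

**Proof.** Put $V_0=\mathbb S^{d-1}$. Given $V_j\neq\emptyset$, let $F_j$ be the union of the boundaries of the sets $E_i\cap V_j$ relative to $V_j$. Let $V_{j+1}$ be the intersection of the sphere with the real Zariski closure of the cone generated by $F_j$.

Each $V_j$ is the zero set in the sphere of finitely many homogeneous polynomials. Summing suitable even powers, we see that one homogeneous polynomial suffices. Also $F_j\subseteq V_{j+1}\subseteq V_j$. For a nonempty semialgebraic set $E$, the Zariski closure has the same dimension as $E$, while $(\operatorname{cl}E)\setminus E$ has smaller dimension [3, Section 2.8]. Hence $\dim V_{j+1}<\dim V_j$, and the sequence ends with the empty set.

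Read this sequence backwards. Pass from $V_{j+1}$ to $V_j$ by adding the sets $E_1\cap V_j,\dots,E_r\cap V_j$ one at a time, and omit repetitions. This defines the chain. The union of $V_{j+1}$ with any collection of the sets $E_i\cap V_j$ is closed, because $V_{j+1}$ contains their relative boundaries.

Start with a ball, on which $W_0$ is marked. Suppose that $W_0,\dots,W_{l-1}$ are marked on some admissible body, and that the step to $W_l$ takes place between $V_{j+1}$ and $V_j$. Apply Lemma 4.2 with

$$V=V_j,\qquad W=W_{l-1},\qquad S=W_l\setminus W_{l-1},\qquad S'=V_j\setminus W_l .$$

On the resulting body all of $W_0,\dots,W_l$ are marked. The result follows by induction. **Q.E.D.**

## 5 The program and its limiting behavior

We now prove Theorem 2.1. The case $u=0$ was settled in Section 2. By scaling it remains to treat one vector on each ray.

Partition $\mathbb S^{d-1}$ according to the three cases of the theorem, and apply Proposition 4.1. Let $\Omega$, $\alpha$, $(g_\tau)$ and $(W_l)$ be the resulting objects, and let $p_l$ mark $W_l$. Write $w=(y,t)\in\mathbb R^m$, where $m=d+1$. Form a list of polynomials in $w$, consisting of the zero polynomial and

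$$t\,p_{l-1}(y)^4-p_l(y)^4\qquad\text{for each }l\text{ with }W_l\setminus W_{l-1}\subseteq\Sigma_0, \tag{5.1}$$

$$-t^2p_{l-1}(y)^4-p_l(y)^4\qquad\text{for each }l\text{ with }W_l\setminus W_{l-1}\subseteq\Delta_0. \tag{5.2}$$

For each $f$ in the list, let $\Theta_f$ be given by Lemma 3.3 with $\beta=\alpha$ and a fixed small $\epsilon$. For $f=0$ take $\Theta_0=\Phi_\alpha$. By Lemma 3.1, the functions

$$\varphi_j(w)=\Theta_f(w,g_\tau(y)),\qquad j=(\tau,f),$$

are sheets on $\mathbb R^m$, say $\varphi_j=\lambda_{\max}M_j$. With $e_1,\dots,e_m$ the standard unit vectors, our program is

$$C=I,\qquad A[i]=\bigoplus_jM_j(e_i),\quad i=1,\dots,m. \tag{5.3}$$

Its dual feasible set is $K=\{w\mid\varphi_j(w)\le1\text{ for all }j\}$. The indices with $f=0$ impose

$$\Phi_\alpha((y,t),z(y))\le1. \tag{5.4}$$

So $K$ is bounded, and hence the $A[i]$ are linearly independent. Since $Z(0)=I$, Assumption 1 holds, and $\mathcal B=\mathbb R^m$.

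Fix a unit vector $u$, and put

$$y^*=R(u),\qquad w^*=(y^*,0),\qquad b_0=(\nabla\gamma(y^*),0).$$

Then $b_0$ is a positive multiple of $(u,0)$, and $b_0^{\mathrm T}w^*=1$ by homogeneity. We call $j$ *binding* if $\varphi_j(w^*)=1$.

**Lemma 5.1** *The point $w^*$ is the unique optimal solution of $(D_{b_0})$. There is a matrix $H$, positive definite on $b_0^\perp$, such that each binding index is of one of the following types, with $a_j>0$:*

- *ordinary: $\nabla\varphi_j(w^*)=b_0$ and $\nabla^2\varphi_j(w^*)=H$;*
- *tilted: $\nabla\varphi_j(w^*)=b_0+a_je_m$;*
- *flattened: $\nabla\varphi_j(w^*)=b_0$ and $\nabla^2\varphi_j(w^*)=H-a_je_me_m^{\mathrm T}$.*

*Ordinary indices always exist. Tilted indices exist if and only if $u\in\Sigma_0$. Flattened indices exist if and only if $u\in\Delta_0$.*

**Proof.** Every $f$ in the list satisfies $f(w^*)\le0$. By (3.3) and strict monotonicity, $w^*\in K$, and $(\tau,f)$ is binding if and only if $\tau$ is active at $y^*$ and $f(w^*)=0$. The left hand side of (5.4) is at least $\gamma(y)$, with equality only for $t=0$. Thus every point of $K$ has $y\in\Omega$, and $y=y^*$ forces $t=0$. This proves the first claim.

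Since $(g_\tau)$ is tangent, the binding sheets $\varphi_{\tau,0}$ have the common gradient $b_0$ and a common Hessian $H$ at $w^*$. Let $x^*=(w^*,z(y^*))$, and let $G$ be the derivative of $w\mapsto(w,g_\tau(y))$ at $w^*$. As $g_\tau$ is convex and $\Phi_\alpha$ increases in $z$, the chain rule gives

$$H\succeq\frac{\sinh\alpha}{\|x^*\|}\,G^{\mathrm T}\Big(I-\frac{x^*(x^*)^{\mathrm T}}{\|x^*\|^2}\Big)G .$$

If $\eta^{\mathrm T}H\eta=0$, then $G\eta$ is a multiple of $x^*$, so $\eta$ is a multiple of $w^*$. Since $b_0^{\mathrm T}w^*=1$, the matrix $H$ is positive definite on $b_0^\perp$.

For active $\tau$ and $w$ near $w^*$, relation (3.3) reads

$$\varphi_{\tau,f}(w)-\varphi_{\tau,0}(w)=k(w)\,f\big(w/\varphi_{\tau,0}(w)\big), \tag{5.5}$$

with $k$ positive and analytic. Let $u\in W_{l^*}\setminus W_{l^*-1}$. Then $p_l(y^*)=0$ if and only if $l\ge l^*$. Consider a polynomial (5.1) or (5.2) with index $l$.

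- If $l<l^*$, then $f(w^*)<0$, and $(\tau,f)$ is not binding.
- If $l>l^*$, then (5.5) is $O(\|w-w^*\|^4)$, and $(\tau,f)$ is ordinary.
- If $l=l^*$, then, up to $O(\|w-w^*\|^4)$, expression (5.5) is a positive analytic function times $t$ or $-t^2$. So (5.1) gives a tilted index and (5.2) gives a flattened index.

The list contains these last two polynomials exactly when $u\in\Sigma_0$ and $u\in\Delta_0$, respectively. **Q.E.D.**

For binding $j$, let $v_j\in\mathbb R^n$ be a unit vector that is supported in block $j$ and spans the kernel of that block of $Z(w^*)$.

**Lemma 5.2** *Strict complementarity holds at $b_0$ if and only if there is no tilted index.*

**Proof.** The matrices $X\succeq0$ with $XZ(w^*)=0$ have the form $X=\sum x_{jj'}v_jv_{j'}^{\mathrm T}$, with $(x_{jj'})\succeq0$ indexed by the binding indices. Strict complementarity means $(x_{jj'})\succ0$. The data are block diagonal, and $v_j^{\mathrm T}A[i]v_j=\partial_i\varphi_j(w^*)$. So primal feasibility reads

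$$\sum_jx_{jj}\nabla\varphi_j(w^*)=b_0 .$$

The last coordinate of this equation forces $x_{jj}=0$ for every tilted $j$. If there is no tilted index, the equation is solved by the multiple of the identity with trace $1$. **Q.E.D.**

To determine the Jacobian we use $\sqrt\mu$ as the parameter. This is a standard device in the absence of strict complementarity; see Stoer and Wechs [15]. We let $b$ vary on the same scale.

**Lemma 5.3** *If there is no flattened index, then $J(b_0,\mu)$ converges as $\mu\downarrow0$. If there are both flattened and tilted indices, then $\sqrt\mu\,J(b_0,\mu)$ converges to a nonzero limit.*

**Proof.** Substitute

$$\mu=\nu^2,\qquad b=b_0+\nu\zeta,\qquad w=(1-\nu^2\sigma)w^*+\nu\eta,$$

where $\zeta\in\mathbb R^m$, $\sigma\in\mathbb R$ and $\eta\in b_0^\perp$. For $\nu>0$ the map $(\sigma,\eta)\mapsto w$ is an affine bijection. Note that $e_m\in b_0^\perp$.

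For binding $j$, write $1-\varphi_j(w)=\nu s_j$ if $j$ is tilted, and $1-\varphi_j(w)=\nu^2s_j$ otherwise. By Lemma 5.1, the function $s_j(\nu,\sigma,\eta)$ extends analytically across $\nu=0$. With $H_j=\nabla^2\varphi_j(w^*)\succeq0$, its value there is

$$s_j(0,\sigma,\eta)=\begin{cases}-a_j\eta_m&\text{if $j$ is tilted,}\\ \sigma-\tfrac12\eta^{\mathrm T}H_j\eta&\text{otherwise.}\end{cases} \tag{5.6}$$

The binding eigenvalues are simple within their blocks. Hence, near $w^*$, we have $\det Z(w)=D(w)\prod_j(1-\varphi_j(w))$, where the product is over the binding indices and $D$ is positive and analytic. Up to terms independent of $(\sigma,\eta)$, the function (2.1) divided by $-\mu$ equals

$$F(\nu,\zeta;\sigma,\eta)=\sigma(1+\nu\zeta^{\mathrm T}w^*)-\zeta^{\mathrm T}\eta-\sum_j\log s_j-\log D(w).$$

Consider $F(0,0;\cdot)$ on the set where all the expressions (5.6) are positive. This set is open and convex, and it contains $(\sigma,-e_m)$ for large $\sigma$. The term $\log D(w^*)$ is constant, and each $-\log s_j$ is convex. For ordinary $j$, the Hessian of $-\log s_j$ is positive definite, because $H$ is positive definite on $b_0^\perp$. For the same reason $\|\eta\|^2=O(\sigma)$ on the domain. It follows that $F(0,0;\cdot)$ tends to $+\infty$ at infinity, as well as at the boundary. It therefore has a unique minimizer, at which its Hessian is positive definite.

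The implicit function theorem now gives a stationary point $(\sigma,\eta)$ of $F$ that depends analytically on $(\nu,\zeta)$ near $(0,0)$, with all $s_j>0$. For small $\nu>0$, the corresponding $w$ satisfies $Z(w)\succ0$ and is stationary for (2.1). So it is the central point, and

$$Y(\nu,\zeta):=X(b_0+\nu\zeta,\nu^2)=\nu^2Z(w)^{-1}.$$

In a binding block, $Z(w)^{-1}$ is the sum of an analytic matrix and $\Pi_j(w)/(1-\varphi_j(w))$, where $\Pi_j$ is the analytic eigenprojection belonging to $\varphi_j$. In the other blocks $Z(w)^{-1}$ is analytic. Thus $Y$ extends analytically to a neighborhood of $(0,0)$, and

$$Y(0,\zeta)=\sum_{j\text{ ordinary or flattened}}\frac{v_jv_j^{\mathrm T}}{s_j},\qquad \nu J(b_0,\nu^2)=\frac{\partial Y}{\partial\zeta}(\nu,0). \tag{5.7}$$

Suppose that there is no flattened index. At $\nu=0$ all the $s_j$ in (5.7) coincide, and the equation $\partial F/\partial\sigma=0$ says that their reciprocals add up to $1$. Hence $Y(0,\zeta)$ is constant. The analytic function $\partial Y/\partial\zeta\,(\nu,0)$ is then divisible by $\nu$, and $J(b_0,\nu^2)$ converges.

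Suppose now that $j'$ is flattened, that $j$ is ordinary, and that a tilted index exists. At $\nu=0$, formula (5.6) gives

$$s_{j'}-s_j=\tfrac12a_{j'}\eta_m^2,\qquad\eta_m<0 .$$

Differentiate the stationarity condition with respect to $\zeta_m$. This shows that $\partial\eta_m/\partial\zeta_m$ is the value, at the vector $(0,e_m)$, of the quadratic form given by the inverse Hessian of $F$. It is therefore positive. So $s_{j'}-s_j$ has a nonzero derivative with respect to $\zeta_m$, and the same is true of at least one of $s_j$ and $s_{j'}$. The terms in (5.7) lie in different blocks. Consequently $\partial Y/\partial\zeta\,(0,0)\ne0$, and this matrix is the limit of $\nu J(b_0,\nu^2)$. **Q.E.D.**

**Proof of Theorem 2.1.** Take the program (5.3). By Lemmas 5.1 and 5.2, strict complementarity fails at $b_0$ exactly when $u\in\Sigma_0$. If $u\notin\Delta_0$, there is no flattened index. If $u\in\Delta_0\subseteq\Sigma_0$, there are both flattened and tilted indices. Lemma 5.3 gives the stated behavior of $J(b_0,\mu)$ in each case. By scaling, the same conclusions hold at all positive multiples of $(u,0)$. **Q.E.D.**

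## 6 Discussion

Along an affine family of right hand sides, the sets on which strict complementarity fails and on which the Jacobian diverges form an arbitrary nested pair of semialgebraic sets. This remains true for programs that satisfy both Slater conditions everywhere, have a unique dual optimal solution along the family, and have only two more constraints than parameters. Any sensitivity theory that promises more structure for these sets needs further assumptions.

The construction has two limitations. First, we give no bound on the order $n$ of the matrices. Some dependence on the prescribed sets is unavoidable, since for fixed $n$ and $m$ quantifier elimination bounds their complexity. Our repeated Kronecker products are probably far from economical. Second, we control $\Sigma$ and $\Delta$ only on the hyperplane $b_m=0$, while $J$ includes the derivative in the direction transversal to it.

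On the whole space the situation is different. For programs with $\mathcal B=\mathbb R^m$, the set $\Sigma\cap\mathbb S^{m-1}$ must be semialgebraic, nowhere dense and of even Euler characteristic. We have seen that these conditions are sufficient for $m=2$. We leave the characterization for $m\ge3$ open.

## References

[1] Alizadeh, F., Haeberly, J.-P.A. and Overton, M.L., *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming 77 (1997) 111–128.

[2] Bellon, A., Henrion, D., Kungurtsev, V. and Mareček, J., *Parametric semidefinite programming: geometry of the trajectory of solutions*, arXiv:2104.05445.

[3] Bochnak, J., Coste, M. and Roy, M.-F., Real algebraic geometry, Springer, Berlin, 1998.

[4] de Carli Silva, M.K. and Tunçel, L., *Vertices of spectrahedra arising from the elliptope, the theta body, and their relatives*, arXiv:1309.7415.

[5] de Carli Silva, M.K. and Tunçel, L., *Strict complementarity in MaxCut SDP*, arXiv:1806.01173.

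[6] van den Dries, L., Tame topology and o-minimal structures, Cambridge University Press, 1998.

[7] Drusvyatskiy, D. and Lewis, A.S., *Generic nondegeneracy in convex optimization*, Proceedings of the American Mathematical Society 139 (2011) 2519–2527.

[8] Hauenstein, J.D., Mohammad-Nezhad, A., Tang, T. and Terlaky, T., *On computing the nonlinearity interval in parametric semidefinite optimization*, arXiv:1908.10499.

[9] Helton, J.W. and Vinnikov, V., *Linear matrix inequality representation of sets*, Communications on Pure and Applied Mathematics 60 (2007) 654–674.

[10] Kummer, M., *Determinantal representations and Bézoutians*, Mathematische Zeitschrift 285 (2017) 445–459.

[11] Kummer, M. and Netzer, T., *The generalized Lax conjecture for strictly hyperbolic polynomials*, arXiv:2609.24542.

[12] Mohammad-Nezhad, A. and Terlaky, T., *Parametric analysis of semidefinite optimization*, Optimization 69 (2020); arXiv:1808.00587.

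[13] Nie, J., Parrilo, P.A. and Sturmfels, B., *Semidefinite representation of the k-ellipse*. In Algorithms in Algebraic Geometry, Springer, New York, pp. 117–132, 2008.

[14] Pataki, G., *Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors*, arXiv:2607.12942.

[15] Stoer, J. and Wechs, M., *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming 83 (1998) 407–423.

[16] Sturm, J.F. and Zhang, S., *On sensitivity of central solutions in semidefinite programming*, Mathematical Programming 90 (2001) 205–227.

[17] Wei, H. and Wolkowicz, H., *Generating and measuring instances of hard semidefinite programs*, Mathematical Programming 125 (2010) 31–45.

[18] Weis, S., *Duality of non-exposed faces*, arXiv:1107.2319.
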